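# The complexity of fitting lexicographic preference trees with few leaves

Claude

*Autonomous unpublished manuscript*

**Abstract.** A lexicographic preference tree (LP-tree) can be learnt from a sales history by minimising the mean rank of the items sold. Fargier, Gimenez, Mengin and Nguyen (2022) solve this problem in polynomial time for trees with one leaf and one attribute per node, and conjecture that it is NP-hard in general. We ask how much branching can be allowed before tractability is lost. With one attribute per node, we compute an exactly optimal tree in polynomial time for every fixed number of leaves, on arbitrary samples and domains. The algorithm exploits a convexity that appears once the heights of the branching nodes are fixed. Its exponent is linear in the number of leaves, which is optimal under the Exponential Time Hypothesis. The problem is NP-hard if nodes may hold two attributes, or if the number of leaves is unrestricted. This proves the conjecture and classifies all the classes of trees that these authors consider.

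## 1 Introduction

An online configurator usually knows which products its customers bought, but not which ones they compared or rejected. Fargier et al. (2018) proposed to learn preferences from such data by looking for an order in which the purchased products have small mean rank. The orders they use are given by LP-trees. An LP-tree examines the attributes in order of importance. At a *branching* node, it lets the rest of the preference depend on the value just examined: buyers of vans, for instance, may have other priorities than buyers of saloons.

Most work on learning lexicographic models takes pairwise comparisons as input (Booth et al., 2010; Liu and Truszczynski, 2015). There, minimising the number of errors is NP-hard even without branching (Schmitt and Martignon, 2006), and the exact algorithm of Moussa and Liu (2019) takes exponential time. For sales histories, Fargier et al. (2018) give a greedy algorithm and prove convergence properties for it. Gimenez and Mengin (2024) learn CP-nets from the same kind of data.

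The closest work is that of Fargier et al. (2022). They study the class $\mathrm{LPT}^k_l$ of trees with at most $k$ attributes per node and at most $l$ leaves, and bound the number of examples needed by the tree of minimal empirical mean rank. They compute this tree by sorting when $k=l=1$, and in exponential time when $l=1$ and $k\ge2$. They conjecture NP-hardness in general.

This leaves a question that does not seem to have been raised: *can one efficiently find the best tree that branches only a few times?* Even with a single branching node, and even if its attribute is known, there are $2^{n-1}$ ways to decide which of the other attributes go above it. Sorting does not find the best one. The following table gives our answer.

| | $l$ fixed | $l$ unrestricted |
|---|---|---|
| $k=1$ | **polynomial** (Proposition 6) | NP-hard (Proposition 10) |
| $k\ge2$ | NP-hard (Proposition 8) | NP-hard (Proposition 10) |

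To our knowledge, only the case $k=l=1$ was known. On inputs of length $L$, our algorithm takes time $f(l)L^{O(l)}$. We show that time $f(l)L^{o(l)}$ is impossible under the Exponential Time Hypothesis (ETH).

The algorithm lets an attribute sit partly above and partly below a branching node. This relaxation is exact. After the logarithmic change of variables of geometric programming (Duffin et al., 1967), it becomes convex once at most $l-1$ linear forms are fixed. Searching a grid in a few non-convex directions is a standard way to obtain approximations (see e.g. Vavasis, 1992). Our main technical result is that here a grid whose mesh depends only on $l$ yields the *exact* optimum. Its proof borrows from Frank and Tardos (1987) the use of Diophantine approximation to control the signs of linear forms.

Section 2 fixes the notation, and Section 3 expresses the cost of a path as an integral. Sections 4, 5 and 6 treat univariate nodes, multivariate nodes and trees with many leaves.

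## 2 Background and notations

### 2.1 Combinatorial domain

Let $\mathcal X$ be a set of $n$ attributes. Attribute $Z$ has an explicitly listed domain $\underline Z$ of size $d_Z\ge2$, and $d=\max_Z d_Z$. For $V\subseteq\mathcal X$, the product of the domains of its attributes is $\underline V$, with $|\underline\emptyset|=1$. The elements of $\underline{\mathcal X}$ are the *alternatives*.

### 2.2 Lexicographic preference trees

We use the definition of Fargier et al. (2022).

**Definition 1.** An *LP-tree* is a rooted tree in which each node $N$ carries a non-empty set of attributes $\mathrm{Var}(N)$ and a linear order on $\underline{\mathrm{Var}(N)}$, its *local preference*. Each attribute occurs exactly once on each branch. A node other than a leaf either has a single child or is *branching*, with one child for each element of $\underline{\mathrm{Var}(N)}$.

An alternative determines a branch, and *reaches* the nodes of that branch. Two alternatives are compared by the local preference of the first node on which they differ. The position of $o$ in the resulting linear order is $\mathrm{rank}(\varphi,o)$, the best alternative having rank 1.

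We write $\mathrm{Desc}(N)$ for the set of attributes strictly below $N$. In the notation $\mathrm{LPT}^k_l$ we allow $l=\infty$.

### 2.3 Learning model

A sample $\mathcal S$ is a multiset of $m$ alternatives, called examples. Minimising its mean rank is the same as minimising the integer
$$C(\varphi)=\sum_{o\in\mathcal S}\big(\mathrm{rank}(\varphi,o)-1\big),$$
which we call the *cost* of $\varphi$. The problem $\mathrm{MinRank}(k,l)$ is to find a tree of minimal cost in $\mathrm{LPT}^k_l$. Nothing is assumed about how the sample was generated.

## 3 Computing the cost of a tree

Let $c(N)$ be the sum, over the examples that reach $N$, of their positions in the local preference of $N$, counted from 0. Group the alternatives preferred to an example by the node that decides the comparison. This gives the decomposition of Lang et al. (2018) and Fargier et al. (2022):
$$C(\varphi)=\sum_N c(N)\,|\underline{\mathrm{Desc}(N)}|.\tag{1}$$

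Fix the examples that reach a node labelled $V$. Then $c(N)$ is smallest when the values are ordered by non-increasing frequency. Call this minimum $c(V)$, and define the *score*
$$\sigma(V)=c(V)/(|\underline V|-1)\in[0,m].$$
The sorting rule below is that of Fargier et al. (2022), except that we count local ranks from 0, which matters when domain sizes differ. We need the accompanying formula.

**Proposition 1.** *Consider a path of non-branching nodes labelled $V_1,\dots,V_a$, and let $P$ be the number of instantiations of the attributes below it. Over all orders of these nodes and all local preferences, their least total contribution to (1) is*
$$P\int_0^m\Big(\prod_{i:\ \sigma(V_i)>\tau}|\underline{V_i}|\;-1\Big)\,d\tau .$$
*It is attained by sorting the nodes by non-decreasing score.*

*Proof.* The same examples reach all these nodes. Number the nodes from the top, give them optimal local preferences, and put $q_i=|\underline{V_i}|$ and $I_\tau=\{i:\sigma(V_i)>\tau\}$. The contribution is
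$$P\sum_i\sigma(V_i)(q_i-1)\prod_{j>i}q_j=P\int_0^m\sum_{i\in I_\tau}(q_i-1)\prod_{j>i}q_j\;d\tau .$$
Restricting the last product to $j\in I_\tau$ cannot increase it, and the sum then telescopes to $\prod_{i\in I_\tau}q_i-1$. If the nodes are sorted, each $I_\tau$ is a suffix and the restriction changes nothing. ∎

The sorting rule does not extend across a branching node.

**Example 1.** Take binary attributes $B,Y,Z$, and a sample with 59 copies of $000$, 13 of $010$, 8 of $110$ and 20 of $101$. The scores of $B,Y,Z$ are $28,21,20$. Allow branching on $B$ only. The least costs are:

| Attributes above $B$ | none | $Y$ | $Z$ | $Y,Z$ |
|---|---|---|---|---|
| Cost | 149 | **148** | 157 | 150 |

The best choice puts $Y$ above $B$ and $Z$ below it, although $Z$ has the smallest score.

## 4 Lexicographic preference trees with univariate nodes and few leaves

### 4.1 A continuous relaxation

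**Definition 2.** A *skeleton* is a rooted tree with at most $l$ leaves, whose vertices are called *segments*. Each inner segment $s$ carries an attribute $B_s$ and has one child per value of $B_s$. No attribute is repeated on a branch. A *placement* gives each segment a possibly empty set $A_s$ of attributes, so that on each branch the sets $A_s$ and $\{B_s\}$ are disjoint and cover $\mathcal X$.

Replace each segment $s$ by a path on $A_s$, followed by a branching node for $B_s$ if $s$ is inner. If $B_s$ is the last attribute of its branch, its node is simply a leaf. Once local preferences are chosen, this gives a tree of $\mathrm{LPT}^1_l$, and every such tree arises in this way. Proposition 1 gives the best tree for a given placement.

A skeleton has at most $l-1$ inner segments and at most $2l-1$ segments, so there are at most $4^{2l}n^{l-1}$ skeletons. It remains to find the best placement for a fixed skeleton.

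Let $T$ be its set of inner segments. We may assume $T\neq\emptyset$. Let $\pi(s)$ be the parent of $s$. The examples that reach $s$ depend only on the skeleton, and they define local costs $c_s(Z)$ and scores $\sigma_s(Z)$.

Introduce variables $y_{Z,s}$ for $Z\in\mathcal X$ and $s\in T$. Those with the same $Z$ form a *block*. Let $\mathcal Y$ be the polytope defined by
$$1\le y_{Z,s}\le d_Z,\qquad y_{B_s,s}=d_{B_s},\qquad y_{Z,s'}\le y_{Z,s},\qquad y_{B_s,s'}=1,\tag{2}$$
where $s'\in T$ ranges over the inner children of $s$. A *corner* is a point of $\mathcal Y$ with $y_{Z,s}\in\{1,d_Z\}$ for all $Z,s$. By convention, $y_{Z,s}=1$ when $s$ is a leaf, and $y_{Z,\pi(s)}=d_Z$ when $s$ is the root. Conditions that mention $B_{\pi(s)}$ are void at the root.

Corners correspond bijectively to placements. The value $y_{Z,s}=d_Z$ means that $Z$ has not yet appeared at the end of the path on $A_s$. In the other direction,
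$$A_s=\{Z\ne B_{\pi(s)}:\ y_{Z,\pi(s)}=d_Z,\ y_{Z,s}=1\}.$$

Call $U\subseteq T$ *admissible* for $Z$ if the block equal to $d_Z$ on $U$ and to 1 elsewhere satisfies (2). Admissible sets are closed under union and intersection. For $y\in\mathcal Y$ and $1\le\theta<d_Z$, the set $\{s:y_{Z,s}>\theta\}$ is admissible.

Put $s[Z,\tau]=s$ if $\sigma_s(Z)\le\tau$, and $s[Z,\tau]=\pi(s)$ otherwise. Define
$$\Psi(y)=\sum_{s}\int_0^m\prod_{Z\ne B_{\pi(s)}}y_{Z,\,s[Z,\tau]}\;d\tau,\qquad P_s(y)=\prod_Z y_{Z,s},$$
$$\Phi=\Psi-\sum_{s\in T}M_sP_s,\qquad M_s=m-c_s(B_s)/d_{B_s}.$$
The sum defining $\Psi$ runs over all segments. Each integrand changes at most $n$ times as $\tau$ varies. Hence $\Psi$ is a sum of $O(ln)$ monomials with positive rational coefficients, and *each monomial contains at most one variable from each block*.

**Proposition 2.** *At a corner $y$, the least cost of a tree with the corresponding placement is $\Phi(y)-ml_0$, where $l_0$ is the number of leaves of the skeleton.*

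*Proof.* The attributes below the path on $A_s$ have $P_s(y)$ instantiations, with $P_s=1$ for a leaf segment. For $Z\ne B_{\pi(s)}$, the ratio $y_{Z,\pi(s)}/y_{Z,s}$ is $d_Z$ if $Z\in A_s$, and 1 otherwise. The integrand for $s$ therefore equals
$$P_s(y)\prod_{Z\in A_s,\ \sigma_s(Z)>\tau}d_Z .$$
By Proposition 1, the least contribution of the path is the integral minus $mP_s(y)$. If $s$ is inner, the node for $B_s$ adds $c_s(B_s)P_s(y)/d_{B_s}$. Summing over the segments gives the result. ∎

In particular, $\Phi$ is an integer at each corner. We now break ties. Number the variables $y_0,\dots,y_{J-1}$, replace $\Psi$ by $d^J\Psi+\sum_jd^jy_j$, and replace each $M_s$ by $d^JM_s$. At a corner, the numbers $y_j-1$ are digits in base $d$. So the added sum takes distinct values at distinct corners, and these values differ by less than $d^J$.

The new $\Phi$ thus takes distinct integer values at the corners, and its best corner $y^*$ is optimal for the old one. The new $\Psi$ is still a positive sum of monomials with at most one variable per block. We use the new functions from now on.

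**Proposition 3.** *$\Phi(y)\ge\Phi(y^*)$ for all $y\in\mathcal Y$.*

*Proof.* Independently for each $Z$, draw $\theta_Z$ uniformly in $[1,d_Z)$. Round $y_{Z,s}$ to $d_Z$ if it exceeds $\theta_Z$, and to 1 otherwise. This gives a random corner with mean $y$. Since $\Phi$ is affine in each block and the blocks are independent, the mean of $\Phi$ at this corner is $\Phi(y)$. ∎

We now pass to the coordinates $x=\ln y$, keeping the names of the functions and of the corners. The set $\mathcal Y$ becomes another polytope $\mathcal Q$, and
$$\Psi(x)=\sum_r w_r\,e^{\ell_r(x-x^*)},\qquad P_s(x)=e^{p_s(x)},\qquad p_s(x)=\sum_Zx_{Z,s}.$$
Here $w_r>0$ is the value of the $r$-th monomial at $x^*=\ln y^*$, and $\ell_r$ is a sum of at most one coordinate from each block. Thus $\Psi$ is convex, and $\Phi$ is convex once the *heights* $p_s$, $s\in T$, are fixed.

If all domains have the same size, each $p_s(x^*)$ takes one of $n+1$ values, and these can be enumerated. In general the heights are sums of the numbers $\ln d_Z$, and there are too many of them. We show next that rough guesses suffice.

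### 4.2 Stability of the optimum

A *move* is a triple $e=(Z,R,\varepsilon)$, with $\emptyset\ne R\subseteq T$ and $\varepsilon=\pm1$, such that $x^*+(\ln d_Z)v_e$ is a corner. Here $v_e$ equals $\varepsilon$ on the coordinates $(Z,s)$ with $s\in R$, and 0 elsewhere. The *type* of $e$ is $(R,\varepsilon)$. There are at most $K=2^l$ types.

Let $F(e)=\{r:\ell_r(v_e)\ne0\}$, and note that $\ell_r(v_e)=\varepsilon$ for $r\in F(e)$. Write $w(F)=\sum_{r\in F}w_r$ and $M_R=\sum_{s\in R}M_sP_s(x^*)$. The slope of $\Phi$ along the move is
$$g(e)=\nabla\Phi(x^*)\cdot v_e=\varepsilon\big(w(F(e))-M_R\big).$$

The second part of the next proposition is where the global optimality of $x^*$ is essential. It says that two cheap moves of the same type affect nearly the same monomials.

**Proposition 4.** *Every move satisfies $g(e)\ge1/d$. Two moves of the same type satisfy*
$$w\big(F(e)\,\triangle\,F(e')\big)\le3\big(g(e)+g(e')\big).$$

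*Proof.* Going from $x^*$ to the corner $x^*+(\ln d_Z)v_e$ changes $\Phi$ by $\varepsilon(d_Z^{\varepsilon}-1)g(e)$. This change is at least 1, and $0<\varepsilon(d_Z^\varepsilon-1)<d$. This proves the first claim.

For the second, assume $e\ne e'$. The two moves then act on different blocks, so $x^*+(\ln2)(v_e+v_{e'})$ lies in $\mathcal Q$. Put $\beta=2^\varepsilon-1$ and $g=g(e)+g(e')$. Each of the two displacements multiplies the terms of $\Phi$ that it affects by $1+\beta$. Both affect $P_s$ exactly when $s\in R$. Proposition 3 therefore gives
$$0\le\beta\varepsilon g+\beta^2\big(w(F(e)\cap F(e'))-M_R\big)=\beta\varepsilon g+\frac{\beta^2}2\Big(\varepsilon g-w\big(F(e)\triangle F(e')\big)\Big).$$
Hence $w(F(e)\triangle F(e'))\le\varepsilon(1+2/\beta)\,g$, and $\varepsilon(1+2/\beta)=3$ for both signs. ∎

Set
$$H=(4K)^K,\qquad\eta=\frac1{16H},\qquad\gamma=\frac1{80Hd}.$$
A *cell* is a set $\{x\in\mathcal Q:\ p_s(x)\in I_s\text{ for all }s\in T\}$, where the $I_s$ are closed intervals of length $\eta$.

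**Proposition 5.** *Let $\mathcal K$ be a cell containing $x^*$. If $x\in\mathcal K$ and $\Psi(x)<\min_{\mathcal K}\Psi+\gamma$, then $\|x-x^*\|_\infty\le1/8$.*

*Proof.* Every $x\in\mathcal Q$ has a representation $x=x^*+\sum_e\mu_ev_e$ with all $\mu_e\ge0$. To see this, fix $Z$ and put $U=\{s:x^*_{Z,s}>0\}$ and $U_\theta=\{s:x_{Z,s}>\theta\}$. Block $Z$ of $x-x^*$ equals
$$\int_0^{\ln d_Z}\big(\mathbf 1_{U_\theta\setminus U}-\mathbf 1_{U\setminus U_\theta}\big)\,d\theta .$$
Since $U\cup U_\theta$ and $U\cap U_\theta$ are admissible, each of the two signed terms is zero or the vector of a move.

Call $\sum_e\mu_e$ the *mass* of the representation. Let $\mathcal B$ be the polytope of points with a representation of mass at most $1/8$. It is the convex hull of $x^*$ and the points $x^*+v_e/8$, so $\mathcal B\subseteq\mathcal Q$. Its points are within $1/8$ of $x^*$ in every coordinate.

**Claim.** *If $x\in\mathcal K$ has a representation of mass exactly $1/8$, then $\min_{\mathcal K\cap\mathcal B}\Psi\le\Psi(x)-\gamma$.*

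The claim implies the proposition. Let $z$ minimise $\Psi$ on $\mathcal K\cap\mathcal B$, and let $x\in\mathcal K\setminus\mathcal B$. Interpolating between representations of $z$ and $x$ gives a point $x'\in[z,x]$ with a representation of mass $1/8$. By the claim, $\Psi(x')\ge\Psi(z)+\gamma$. Convexity then gives $\Psi(x)\ge\Psi(z)+\gamma$.

We prove the claim in three steps.

*Step 1: a direction that preserves the heights.* Let $\mu_t$ be the total coefficient of the moves of type $t$, and ignore the types with $\mu_t=0$. Let $\bar v_t$ and $\bar g_t$ be the averages of $v_e$ and $g(e)$ over type $t$, with weights $\mu_e/\mu_t$.

Dirichlet's theorem states that, for at most $K$ reals $\alpha_t$ and an integer $N\ge1$, some integer $q\in[1,N^K]$ brings every $q\alpha_t$ within $1/N$ of an integer. Apply it with $\alpha_t=8\mu_t$ and $N=4K$, and put $\kappa=1/(8q)\ge2\eta$. We obtain
$$\mu_t=\kappa(\nu_t+\xi_t),\qquad\nu_t\in\mathbb Z_{\ge0},\qquad\sum_t|\xi_t|\le\tfrac14 .$$
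Some $\nu_t$ is positive, because $\sum_t(\nu_t+\xi_t)=q\ge1$.

Put $u=\sum_t\nu_t\bar v_t$. For $0\le\lambda\le\kappa/2$, let
$$x(\lambda)=x-\lambda u=x^*+(\kappa-\lambda)u+\kappa\sum_t\xi_t\bar v_t.\tag{3}$$
The coefficient $\mu_t-\lambda\nu_t$ of $\bar v_t$ lies in $[0,\mu_t]$, so $x(\lambda)\in\mathcal B$.

The value $p_s(v_e)\in\{0,\pm1\}$ depends only on the type of $e$, so $p_s(u)$ is an integer. By (3) at $\lambda=0$,
$$\kappa|p_s(u)|\le|p_s(x-x^*)|+\kappa/4\le\eta+\kappa/4<\kappa .$$
Thus $p_s(u)=0$ for every $s\in T$, and $x(\lambda)\in\mathcal K$. It also follows, using Proposition 4, that
$$G:=\sum_rw_r\ell_r(u)=\nabla\Phi(x^*)\cdot u=\sum_t\nu_t\bar g_t\ge1/d .$$

*Step 2: the numbers $\ell_r(u)$ are close to integers on average.* Let $\langle a\rangle$ denote the distance from $a$ to $\mathbb Z$. Draw two independent moves $e,e'$ of type $t$, with probabilities $\mu_e/\mu_t$, and put $a_{r,t}=\Pr[r\in F(e)]$. Then $\ell_r(\bar v_t)=\pm a_{r,t}$, and
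$$\langle a_{r,t}\rangle\le2a_{r,t}(1-a_{r,t})=\Pr[r\in F(e)\triangle F(e')].$$
Proposition 4 gives $\sum_rw_r\langle a_{r,t}\rangle\le6\bar g_t$. Since the $\nu_t$ are non-negative integers,
$$\sum_rw_r\langle\ell_r(u)\rangle\le\sum_t\nu_t\sum_rw_r\langle a_{r,t}\rangle\le6G.\tag{4}$$

*Step 3: descent.* Put $b_r=\ell_r(x(\lambda)-x^*)$. We have $|b_r|\le1/8$, and
$$-\frac{d}{d\lambda}\Psi(x(\lambda))=G+\sum_rw_r(e^{b_r}-1)\,\ell_r(u).$$
A term of the last sum is negative only if $b_r$ and $\ell_r(u)$ have opposite signs. By (3), this forces $(\kappa-\lambda)|\ell_r(u)|\le\kappa/4$. Then $|\ell_r(u)|\le1/2$, so $|\ell_r(u)|=\langle\ell_r(u)\rangle$. By (4), the right-hand side is at least
$$G-6(e^{1/8}-1)G\ge G/5 .$$
Integrating over $[0,\kappa/2]$ gives $\Psi(x)-\Psi(x(\kappa/2))\ge\kappa/(10d)\ge\gamma$. ∎

### 4.3 Algorithm and time complexity

For $j\in\{0,\dots,\lceil2n\ln d/\eta\rceil\}^T$, let $\mathcal K_j$ be the cell given by $|p_s(x)-j_s\eta/2|\le\eta/2$ for all $s\in T$.

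Cells have irrational data, so we shrink them slightly. In the coordinates $\hat x_{Z,s}=x_{Z,s}/\ln d_Z\in[0,1]$, the polytope $\mathcal Q$ is rational. Let $\Psi_{\max}$ be the value of $\Psi$ when every $y_{Z,s}$ equals $d_Z$, and put $\delta=\eta\gamma/(32\Psi_{\max})$. Obtain $\tilde p_s$ from $p_s=\sum_Z(\ln d_Z)\hat x_{Z,s}$ by replacing each $\ln d_Z$ with a rational within $\delta/n$ of it. The constraints $|\tilde p_s-j_s\eta/2|\le\eta/2-\delta$ cut out of $\mathcal Q$ a rational polytope $\mathcal K'_j\subseteq\mathcal K_j$.

> **Algorithm 1. Optimal univariate LP-tree with at most $l$ leaves**
>
> 1. Record the linear tree obtained by sorting.
> 2. For every skeleton with $T\ne\emptyset$, and every $j$ with $\mathcal K_j'\ne\emptyset$:
>    - a. find a point of $\mathcal K'_j$ that minimises $\Psi$ to within $\gamma/4$;
>    - b. round each $\hat x_{Z,s}$ to 1 if it exceeds $1/2$, and to 0 otherwise;
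>    - c. record the best tree with the resulting placement.
> 3. Return a recorded tree of least cost.

**Proposition 6.** *For finite $l$, Algorithm 1 solves $\mathrm{MinRank}(1,l)$ in time $f(l)\,(n^2\ln d)^{l-1}L^{O(1)}$, for a computable function $f$. This holds even if the multiplicities of the examples are written in binary.*

*Proof.* Step 2b always gives a corner, since it selects an admissible set in each block. So all recorded trees belong to $\mathrm{LPT}^1_l$.

Consider the skeleton of an optimal tree. If $T=\emptyset$, step 1 records an optimal tree. Otherwise, choose $j$ with $|p_s(x^*)-j_s\eta/2|\le\eta/4$ for all $s\in T$. Let $z$ minimise $\Psi$ on $\mathcal K_j$, and put $\lambda=8\delta/\eta$. The point $(1-\lambda)z+\lambda x^*$ satisfies $|p_s-j_s\eta/2|\le\eta/2-2\delta$, so it lies in $\mathcal K'_j$. By convexity, its value is at most $\Psi(z)+\lambda\Psi_{\max}=\Psi(z)+\gamma/4$.

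The point found in step 2a therefore has value at most $\Psi(z)+\gamma/2$. By Proposition 5, it is within $1/8<(\ln2)/2$ of $x^*$ in every coordinate $x_{Z,s}$. Step 2b thus returns $x^*$, and step 2c records an optimal tree by Proposition 2.

For the running time, we use the standard guarantee of the ellipsoid method (Grötschel et al., 1988). Suppose a convex function and its gradient can be evaluated to any precision in polynomial time, and are bounded by $2^{\mathrm{poly}}$ near an explicit rational polytope. Then the function can be minimised on that polytope to within $\epsilon$ in time polynomial in the input size and $\log(1/\epsilon)$.

This applies in step 2a. The function $\Psi$ is a sum of $O(ln)$ exponentials with exponents in $[0,n\ln d]$, and all rational data have bit length polynomial in $L$ and $\log H$. Finally, there are at most $4^{2l}n^{l-1}$ skeletons, each with at most $(2n\ln d/\eta+2)^{l-1}$ cells. ∎

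## 5 Lexicographic preference trees with multivariate nodes

Fix $k\ge2$ and a finite $l$. Let $d$ be a fixed prime larger than $l$, and give every attribute the domain $\mathbb F_d$. A branching node would create more than $l$ leaves, so all trees of $\mathrm{LPT}^k_l$ are linear. For $l=1$ we can take $d=2$. Put $Q=d^k\ge4$.

Let $\mathcal E$ be a non-empty family of $k$-subsets of $\mathcal X$, with positive integer weights $a_V$ written in unary. For a matching $M\subseteq\mathcal E$, that is, a family of disjoint sets, define
$$\Gamma(M)=\sum_{\theta=1}^{\max a}Q^{-|\{V\in M:\ a_V\ge\theta\}|}.$$

**Proposition 7.** *One can compute in polynomial time a sample and constants $C_0$ and $C_1>0$ with the following property. For every partition $\mathcal P$ of $\mathcal X$ into parts of size at most $k$, the best linear tree labelled by these parts has cost $C_0+C_1\Gamma(\mathcal P\cap\mathcal E)$.*

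*Proof.* We start from a $2k$-wise independent uniform sample of polynomial size $m_0$, built as in Joffe (1974). Take a field extension of $\mathbb F_d$ with between $n$ and $dn$ elements. Evaluate every polynomial of degree less than $2k$ at $n$ distinct points, and apply a non-zero $\mathbb F_d$-linear form to the values.

For $V\in\mathcal E$, pick $Z_0\in V$. Obtain $\mathcal S_V$ from this sample by overwriting $Z_0$ so that the attributes of $V$ sum to zero. On $V$, the sample $\mathcal S_V$ is uniform over the $Q/d$ values of sum zero.

On any other set $W$ of at most $k$ attributes, $\mathcal S_V$ is uniform. This is clear if $Z_0\notin W$. Otherwise, the attributes of $(V\cup W)\setminus\{Z_0\}$ are independent and uniform. The set $V\setminus W$ is non-empty, so $Z_0$ is uniform given the rest of $W$.

Let $\mathcal S$ consist of $a_V$ copies of each $\mathcal S_V$. A possible part outside $\mathcal E$ has score $m/2$. For $V\in\mathcal E$, the values of sum zero are ranked first, so
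$$c(V)=(m-a_Vm_0)\frac{Q-1}2+a_Vm_0\frac{Q/d-1}2 .$$
Thus $\sigma(V)=m/2-\beta a_V$, where $\beta=m_0(Q-Q/d)/(2Q-2)>0$.

Put $M=\mathcal P\cap\mathcal E$. The integrand of Proposition 1 vanishes for $\tau\ge m/2$. For smaller $\tau$ it equals $d^nQ^{-|\{V\in M:\ \sigma(V)\le\tau\}|}-1$. Cutting the integral at the points $m/2-\beta\theta$ gives the result with $C_1=\beta d^n$. ∎

**Proposition 8.** *$\mathrm{MinRank}(k,l)$ is NP-hard for every $k\ge2$ and every finite $l$. For $l=1$, this holds with binary attributes.*

*Proof.* Every matching can be completed to a partition by singletons. By Proposition 7, it suffices to show that minimising $\Gamma$ is NP-hard.

We reduce from three-dimensional matching (Karp, 1972). The input is a set of triples $(j,u,v)\in\{1,\dots,t\}\times U\times U'$, where $U$ and $U'$ are disjoint sets of size $t$. The question is whether one can choose a triple for each $j$ without repeating an element of $U\cup U'$. Let $s_j$ be the number of triples with first coordinate $j$.

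For each triple $(j,u,v)$, create a path of three edges from $u$ to $v$ through two new vertices. These edges belong to *class* $j$. The two outer edges get weight $(t-j)(Q^2+1)+Q^2$, and the middle edge gets one more. Add $k-2$ private vertices to every edge. This defines $\mathcal E$.

Let $M$ be a matching. Suppose that in class $j$ it omits $h_j$ middle edges and uses $g_j$ outer edges, so that $g_j\le2h_j$. Let $N_j$ be its number of edges in the classes before $j$. One threshold $\theta$ counts exactly the earlier classes and the middle edges of class $j$. The next $Q^2$ lower thresholds also count the outer edges of class $j$. Hence
$$\Gamma(M)=\sum_{j=1}^tQ^{-N_j-s_j}\big(Q^{h_j}+Q^{2+h_j-g_j}\big).$$

Call class $j$ *good* if $(h_j,g_j)=(1,2)$. The bracket then equals $2Q$. In every other case it is at least $Q^2$: either $h_j\ge2$, or $g_j\le h_j$.

A good class contributes $s_j+1$ edges to $M$. Put $q_j=Q^{-(s_1+\dots+s_j)-(j-1)}$. If all classes are good, then $\Gamma(M)=2Q\sum_jq_j$. If $j$ is the first class that is not good, then
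$$\Gamma(M)\ge2Q\sum_{i<j}q_i+Q^2q_j>2Q\sum_{i}q_i,$$
because $\sum_{i\ge j}q_i\le\frac43q_j$ and $Q\ge4$.

So $\min\Gamma\le2Q\sum_jq_j$ exactly when some matching makes all classes good. Such a matching uses both outer edges of one path in each class, and the middle edges of all other paths. It exists exactly when the three-dimensional matching instance has a solution. ∎

## 6 Lexicographic preference trees with many leaves

A single construction shows that the exponent in Proposition 6 must grow with $l$, and that the problem is hard when $l=\infty$. In this section $k$ is fixed, all attributes are binary, and $Q=2^k$.

**Proposition 9.** *Suppose $k=1$ or $l=\infty$, and put $b_i=\min(i,l)-1$. Let $G'$ be a graph and let $a,t$ be integers with $2\le a\le\min(t,l)$. Put $u=|V(G')|+t$, and assume $2^{t-a}>12u^2$. One can compute, in time polynomial in $u$, a sample and a threshold such that:*

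1. *if $G'$ has distinct vertices $v_1,\dots,v_t$ with each $v_i$ adjacent to $v_1,\dots,v_{b_i}$, then some tree of $\mathrm{LPT}^k_l$ has cost below the threshold;*
2. *if $G'$ has no clique of size $a$, then no such tree exists.*

*Proof.* Add $t$ isolated vertices to $G'$. Give each of the $u$ vertices its own *group* of $k$ attributes, so that $n=ku$. Identify a set of vertices with the alternative equal to 1 on their groups and 0 elsewhere.

Put $D=6u$. The sample contains each edge once, each singleton $\{v\}$ with multiplicity $D-\deg v\ge5u$, and the empty set with multiplicity $D$. Each vertex lies in exactly $D$ examples, and $m\le D(u+1)\le12u^2$. We divide all costs by $2^n$, and take as threshold $\Theta+Q^{-a}$, where
$$\Theta=\sum_{i=1}^tQ^{-i}(D-b_i).$$

*Part 1.* Let the branch of the empty set begin with the groups of $v_1,\dots,v_t$, and let the first $b_t$ of these nodes branch. Make every side subtree linear, beginning with the groups of the $t$ added vertices. Complete all branches with non-branching nodes. At each node, rank the all-zero value first and the all-one value second. When $k=1$ there are $b_t+1\le l$ leaves.

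Exactly $D-b_i$ examples containing $v_i$ reach the $i$-th node of the main branch, so its first $t$ nodes contribute $\Theta$. The first $t$ nodes of a side subtree contribute nothing, since the examples that reach them contain no added vertex. All remaining nodes lie below at least $kt$ attributes, so together they contribute less than $Q^{-t}$ per example. The cost is below $\Theta+mQ^{-t}<\Theta+Q^{-a}$.

*Part 2.* Take any tree and follow the branch of the empty set, which has at least $t$ nodes. Call a node *regular* if its label is a group.

Suppose the first $i$ nodes are regular, with vertices $v_1,\dots,v_i$. Let $g_i\le b_i$ count the earlier branching nodes whose vertex is adjacent to $v_i$. Node $i$ is reached by the $D$ empty examples and by $D-g_i$ examples containing $v_i$. It therefore contributes at least $Q^{-i}(D-g_i)$, which is at least the $i$-th term of $\Theta$.

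If the first $a$ nodes are regular, their vertices do not form a clique. So $g_i<i-1=b_i$ for some $i\le a$, and that node exceeds its term of $\Theta$ by at least $Q^{-a}$.

Now suppose the first irregular node has position $i\le t$, so that $k\ge2$. Its label meets only groups that have not yet been used. It is reached by the empty examples and by the singleton examples of these groups. There are two cases.

- It has fewer than $k$ attributes. Then two of its values each occur at least $5u$ times, and its factor in (1) is at least $2Q^{-i}$.
- It has $k$ attributes and meets at least two groups. Then three of its values each occur at least $5u$ times, and its factor is $Q^{-i}$.

In both cases it contributes at least $10uQ^{-i}$. The terms of $\Theta$ from position $i$ onwards sum to at most $\frac43DQ^{-i}=8uQ^{-i}$. This node alone exceeds them by at least $Q^{-i}$, which is at least $Q^{-a}$ if $i\le a$.

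In every case the cost is at least $\Theta+Q^{-a}$. ∎

We use three known facts about deciding whether a graph on $z$ vertices has a clique of size $c$. The problem is NP-hard (Karp, 1972) and W[1]-hard with parameter $c$ (Downey and Fellows, 1995). Under ETH, it cannot be solved in time $f(c)z^{o(c)}$ for any computable $f$ (Chen et al., 2006).

**Proposition 10.** *The following hold with binary attributes.*

1. *$\mathrm{MinRank}(1,l)$ is W[1]-hard with parameter $l$. Under ETH, it cannot be solved in time $f(l)L^{o(l)}$ for any computable $f$.*
2. *$\mathrm{MinRank}(k,\infty)$ is NP-hard for every $k\ge1$.*

*Proof.* Let $(G,c)$ be an instance of the clique problem. We may assume $z\ge30$ and $2\le c\le z$.

For part 1, obtain $G'$ by adding $z$ pairwise non-adjacent vertices, each joined to all of $G$. Take $l=a=c+1$ and $t=c+z$. A $c$-clique of $G$, followed by the new vertices, is a sequence as required by Proposition 9. If $G$ has no $c$-clique, then $G'$ has no $a$-clique.

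For part 2, obtain $G'$ by replacing each vertex with a clique of size $z$, and each edge with a complete bipartite graph. Take $t=cz$ and $a=(c-1)z+1$. The clique number is multiplied by $z$. So $G'$ has a $t$-clique if $G$ has a $c$-clique, and has no $a$-clique otherwise.

In both cases $t-a=z-1$ and $u\le2z^2$. Hence $12u^2\le48z^4<2^{t-a}$, and Proposition 9 applies. The sample has size polynomial in $z$. ∎

Propositions 6, 8 and 10 together give the classification.

**Corollary 11.** *Assume $\mathrm P\ne\mathrm{NP}$. For $k\ge1$ and $1\le l\le\infty$, a tree of minimal empirical mean rank in $\mathrm{LPT}^k_l$ can be computed in polynomial time if and only if $k=1$ and $l$ is finite.*

## 7 Conclusion

Branching and grouping both let a lexicographic model express dependencies between attributes, but their computational costs differ. Any fixed amount of branching can be optimised exactly in polynomial time, whereas grouping attributes in pairs is already NP-hard. The hardness results concern exact optimisation on worst-case samples. They do not rule out efficient approximation, or efficient learning under distributional assumptions.

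The factor $f(l)$ in our analysis is doubly exponential, because of the Diophantine step, and would have to be reduced for practical use. Also, Proposition 8 uses domains with more than $l$ values. We have not settled the case of binary attributes with $k\ge2$ and a fixed $l\ge2$.

## References

- R. Booth, Y. Chevaleyre, J. Lang, J. Mengin and C. Sombattheera. Learning conditionally lexicographic preference relations. *ECAI*, 2010.
- J. Chen, X. Huang, I. Kanj and G. Xia. Strong computational lower bounds via parameterized complexity. *Journal of Computer and System Sciences* 72, 2006.
- R. Downey and M. Fellows. Fixed-parameter tractability and completeness II: On completeness for W[1]. *Theoretical Computer Science* 141, 1995.
- R. Duffin, E. Peterson and C. Zener. *Geometric Programming: Theory and Application*. Wiley, 1967.
- H. Fargier, P.-F. Gimenez and J. Mengin. Learning lexicographic preference trees from positive examples. *AAAI*, 2018.
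- H. Fargier, P.-F. Gimenez, J. Mengin and N. B. Nguyen. The complexity of unsupervised learning of lexicographic preferences. arXiv:2209.11505, 2022.
- A. Frank and É. Tardos. An application of simultaneous Diophantine approximation in combinatorial optimization. *Combinatorica* 7, 1987.
- P.-F. Gimenez and J. Mengin. Learning conditional preference networks: An approach based on the minimum description length principle. *IJCAI*, 2024.
- M. Grötschel, L. Lovász and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
- A. Joffe. On a set of almost deterministic $k$-independent random variables. *Annals of Probability* 2, 1974.
- R. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, 1972.
- J. Lang, J. Mengin and L. Xia. Voting on multi-issue domains with conditionally lexicographic preferences. *Artificial Intelligence* 265, 2018.
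- X. Liu and M. Truszczynski. Learning partial lexicographic preference trees over combinatorial domains. *AAAI*, 2015.
- A. Moussa and X. Liu. Learning optimal and near-optimal lexicographic preference lists. arXiv:1909.09072, 2019.
- M. Schmitt and L. Martignon. On the complexity of learning lexicographic strategies. *Journal of Machine Learning Research* 7, 2006.
- S. Vavasis. Approximation algorithms for indefinite quadratic programming. *Mathematical Programming* 57, 1992.
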